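# A tight trade-off between latency and precision for solving positive definite systems with outlying eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exact arithmetic, a deep pipeline lets a Krylov subspace method hide global reductions that last as long as $l$ matrix-vector products. We determine how much of this gain survives rounding errors for symmetric positive definite systems whose spectrum lies in $[1,K]$, apart from at most $m$ eigenvalues in $(K,\kappa]$. For residual tolerance $\tau$ and precision $\epsilon$, put $k=\sqrt K\log(1/\tau)$ and $d=\log(1/\epsilon)$. In the normwise error model, the optimal worst-case time of randomized black-box algorithms with unlimited storage is of order

$$k+\frac{kl}{d}\log\Big(1+\frac dl\sqrt{\kappa/K}\Big).$$

This holds when $12d\log^2(l+8)\le m\le k/d$, the dimension $n$ is polynomially large, and $d$ exceeds a constant multiple of $\log(nk\kappa/\tau)$. For large $\kappa/K$, the longest latency that can be hidden at a constant-factor cost is therefore of order $\log(1/\epsilon)/\log(\kappa/K)$. The lower bound needs only Gaussian errors in the products, and a deflated Chebyshev iteration attains it. We also determine the optimal number of reductions for a given number of products. Under explicit size restrictions, it follows that a backward stable Arnoldi process needs a number of reductions proportional to its length.

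## 1. Introduction

On a large parallel machine, a Krylov subspace solver for $Ax=b$ may spend far more time in the global reductions behind its dot products than in its sparse matrix-vector products (SPMVs). The $s$-step methods [7] respond by grouping reductions. Pipelined methods [12, 13] overlap them with other work. Cornelis, Cools and Vanroose [9] derived p($l$)-CG, a Conjugate Gradient (CG) method in which each reduction overlaps with $l$ SPMVs. In exact arithmetic it reproduces the CG iterates, so the latency is paid only once.

The same authors found that stability deteriorates as $l$ grows. Their later recurrences [8] address the attainable accuracy. Both papers leave aside the delay of convergence caused by loss of orthogonality, and [8] observes that the usual cure, reorthogonalization, brings back reductions. Other analyses of pipelined and $s$-step methods [4, 5] also concern particular recurrences and bases. None of them decides whether a better algorithm could combine long pipelines with the convergence rate of exact arithmetic.

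A natural test is a matrix with a few large eigenvalues. If all but $m$ eigenvalues lie in $[1,K]$, exact CG needs only $m+O(\sqrt K\log(1/\tau))$ iterations, however large the outliers are [1]. Classic CG loses this bound in finite precision [11]. Greenbaum [15] bounds its convergence through polynomials that are small on intervals around the eigenvalues. Musco, Musco and Sidford [18] showed that polylogarithmically many eigenvalues can force such polynomials to have degree $\Omega(\kappa^{1/5})$. As they point out, this is not a lower bound on algorithms. Indeed, an algorithm may store the outlying eigenvectors and project them out. The known lower bounds for general algorithms [2, 6, 10] count exact products and involve neither latency nor rounding.

We show that these projections cannot be pipelined beyond a definite depth, and that no other black-box technique does better. Theorem 5.1 gives the optimal time displayed in the abstract, under the size conditions stated there and listed fully in (2.3). Theorem 5.2 is its counterpart for blocking reductions, and Theorem 5.4 applies the lower bound to the Arnoldi process.

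The main tool is Theorem 4.2. For matrices with suitable eigenvalue multiplicities, it extracts a residual polynomial from any successful algorithm with $R$ rounds of communication. This polynomial is bounded by $(n^5/\epsilon)^{2R+2}$ on a small disc around every eigenvalue. Thus each reduction can compensate for only a bounded number of significands of growth.

Section 2 defines the class of algorithms. Section 3 presents the method that attains the upper bounds. Section 4 analyzes rounding errors in an arbitrary algorithm. Section 5 combines the two, and Section 6 discusses what remains open.

## 2. From p($l$)-CG to general methods with latency $l$

Norms are Euclidean or spectral, and logarithms are natural. Constants in $O$, $\Omega$ and $\Theta$ are absolute. The Chebyshev polynomial of degree $j$ is $\mathcal T_j$.

### 2.1. Brief recapitulation of deep pipelining

Besides the Lanczos basis, p($l$)-CG maintains an auxiliary basis that runs $l$ steps ahead. Dot products launched after SPMV $i$ are first used after SPMV $i+l$. Meanwhile the algorithm keeps combining its newest vectors, with coefficients obtained from older ones. We retain only this feature.

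**Definition 2.1.** A *method with $T\ge1$ products* forms

$$q_j=v_j+\sum_{i<j}c_{ji}y_i,\qquad y_j=\mathrm{fl}(Aq_j),\qquad j=1,\dots,T, \tag{2.1}$$

with vectors $v_j\in\mathbb R^n$ and scalars $c_{ji}$ of its choice. Its output is any measurable function of $b$, the $y_j$ and a random seed.

* The method has *latency $l$* if $v_j$ and the $c_{ji}$ are determined by $b$, the seed and the results $y_{i'}$ with $i'<j-l$. An idle step is a product with $q_j=0$, and $T$ is called the *time*.
* The method has *$R$ rounds* if the indices split into at most $R$ consecutive blocks with the following property. The length of each block, and all its $v_j$ and $c_{ji}$, are determined by $b$, the seed and the results of earlier blocks.

A method with latency $l$ has at most $T/l+1$ rounds. An algorithm with $R-1$ blocking reductions has $R$ rounds. As in the performance model of [9], local vector operations are free, and a reduction may carry any number of dot products.

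### 2.2. Rounding errors and the problem class

We use the normwise error model, with dimension factors absorbed into $\epsilon$:

$$\begin{aligned}
\|\mathrm{fl}(Av)-Av\|&\le\epsilon\|A\|\|v\|,\\
\|\mathrm{fl}(\alpha v+\beta w)-(\alpha v+\beta w)\|&\le\epsilon(|\alpha|\|v\|+|\beta|\|w\|),\\
|\mathrm{fl}(v^Tw)-v^Tw|&\le\epsilon\|v\|\|w\|.
\end{aligned}\tag{2.2}$$

The upper bounds allow all three errors. The lower bounds use only the first, so that (2.1) holds exactly.

Let $\mathcal A$ be the set of symmetric $n\times n$ matrices with spectrum in $[1,\kappa]$ and at most $m$ eigenvalues above $K$, counted with multiplicity. A method *solves $\mathcal A$* if it returns $x$ with $\|b-Ax\|\le\tau$ with probability at least $1/2$. This is required for every $A\in\mathcal A$, every unit vector $b$ and every rule that generates errors within (2.2). All parameters are known to the method. Put

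$$k=\sqrt K\log(1/\tau),\qquad \rho=\kappa/K,\qquad d=\log(1/\epsilon).$$

For a sufficiently large absolute constant $C_0$, the matching bounds assume

$$4\le K\le\kappa,\quad 0<\tau\le\tfrac1{16},\quad 1\le m\le \frac kd,\quad n\ge C_0k^2\sqrt\rho,\quad \epsilon\le\Big(\frac{\tau}{n\kappa}\Big)^{C_0}. \tag{2.3}$$

**Remark 2.2. Scope of the model.** Definition 2.1 includes pipelined, $s$-step and block variants of CG and GMRES. It permits arbitrary shifts, restarts, residual replacement, deflation and reorthogonalization. A fixed preconditioner must be regarded as part of $A$. Access to matrix entries is excluded, as are entrywise nonlinear operations on vectors whose reductions are still pending. The lower bounds concern the error model (2.2), not the bit patterns of a particular arithmetic.

## 3. A deflated Chebyshev iteration with few reductions

The method of this section combines known devices: subspace iteration with inexact products [16], polynomial preconditioning [20], and occasional projection against eigenvectors [17, 19]. See [3] for deflation within $s$-step CG. Our task is to balance these devices against the precision.

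Assume (2.3) and put $Z=n\kappa/\tau$, so that $d,m,k\le Z$. We write $O_*(\gamma)$ for a quantity of norm at most $Z^{O(1)}\gamma$, with an exponent independent of $C_0$. Computations on scalars and $m\times m$ matrices are local, and may have absolute errors $O_*(\epsilon)$.

### 3.1. Deriving the algorithm

Let $\theta(\lambda)$ equal $1$ for $\lambda\le2K$, equal $3-\lambda/K$ on $[2K,3K]$, and vanish for $\lambda\ge3K$. Put $\chi(\lambda)=(1-\theta(\lambda))/\lambda$, with $\chi=0$ for $\lambda\le2K$. The *correction*

$$x\leftarrow x+\chi(A)(b-Ax)$$

multiplies the error by $\theta(A)$. Since $\chi(A)$ has rank at most $m$, a correction costs one reduction.

For an integer $\nu\ge1$ with $3\nu^2\le\rho$, define

$$\psi(\lambda)=\frac{\kappa}{2\nu^2}\big(1-\mathcal T_\nu(1-2\lambda/\kappa)\big),\qquad t(\lambda)=\frac{9K+1-6\psi(\lambda)}{9K-1}.$$

If $\lambda=\kappa\sin^2\phi$ with $0\le\phi\le\pi/2$, then $\psi(\lambda)=\kappa\nu^{-2}\sin^2\nu\phi$. Hence $0\le\psi(\lambda)\le\min(\lambda,\kappa/\nu^2)$ on $[0,\kappa]$. For $\lambda\le3K$ we have $\nu\phi\le\pi/2$, and so $\psi(\lambda)\ge4\lambda/\pi^2\ge\lambda/3$. It follows that

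$$|t|\le1\ \text{ on }[1,3K],\qquad |t|\le\rho/\nu^2\ \text{ on }[0,\kappa]. \tag{3.1}$$

Put $t_0=t(0)$ and $\gamma_j=\mathcal T_j(t_0)$. The polynomial $a(\lambda)=(t_0-t(\lambda))/\lambda$ has degree $\nu-1$ and maps $[0,\kappa]$ into $[0,1]$. Finally, let

$$J=\lceil3k\rceil,\qquad s=\Big\lfloor\frac{d}{4\log(3\rho/\nu^2)}\Big\rfloor\ge1.$$

**Algorithm 1. Chebyshev iteration with periodic deflation.** Input: $A$, $b$, $\nu$.

1. Draw a standard Gaussian $Y\in\mathbb R^{n\times m}$ and set $V:=Y(Y^TY)^{-1/2}$.
2. Repeat $\lceil2d\rceil$ times: $Y:=AV$ and $V:=Y(Y^TY)^{-1/2}$.
3. Let $G$ be the symmetric part of $V^T(AV)$. Keep $W:=V\chi(G)V^T$ in factored form.
4. Set $x_0:=0$ and $x_1:=a(A)b/t_0$.
5. For $j=1,\dots,J$:
   * If $s$ divides $j$ or $j=J$, apply $x\leftarrow x+W(b-Ax)$ to both $x_{j-1}$ and $x_j$.
   * If $j<J$, set $x_{j+1}:=\big[2\gamma_j\big(t_0x_j+a(A)(b-Ax_j)\big)-\gamma_{j-1}x_{j-1}\big]/\gamma_{j+1}$.
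6. Return $x_J$.

The polynomial $a$ is applied through its Chebyshev expansion on $[0,\kappa]$, using the three-term recurrence.

### 3.2. Accuracy of the deflation operator

**Lemma 3.1.** *With probability at least $0.9$, the computed $W$ satisfies $W=\chi(A)+O_*(\epsilon)$.*

*Proof.* Write $A=UD_1U^T+U_\perp D_2U_\perp^T$, where the diagonal matrix $D_1$ holds the $m$ largest eigenvalues. With probability at least $0.9$, the initial $Y$ satisfies $\|Y\|\le5n$ and $\|(U^TY)^{-1}\|\le20n^2$. The first bound follows from Markov's inequality. For the second, the distance of each row of $U^TY$ from the span of the others is the modulus of a standard Gaussian, and we take a union bound.

Whenever the singular values of $Y$ lie between $Z^{-O(1)}$ and $Z^{O(1)}$, the orthonormalization returns $V=(Y+O_*(\epsilon))M$ with $M$ invertible and $V^TV=I+O_*(\epsilon)$. The next $Y$ then has singular values in $[1/4,3\kappa]$. The successive bases therefore satisfy $V_{i+1}=(AV_i+O_*(\epsilon))M_i$, uniformly in $i$.

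Write the range of $V_i$ as that of $U+U_\perp L_i$. Then $\|L_0\|\le200n^3$. As long as $\|L_i\|\le201n^3$, we have $U+U_\perp L_i=V_iX$ with $X=O_*(1)$. Multiplying $AV_i+O_*(\epsilon)$ on the right by $XD_1^{-1}$ gives

$$L_{i+1}=D_2L_iD_1^{-1}+O_*(\epsilon).$$

The map $L\mapsto D_2LD_1^{-1}$ does not increase the norm, so the bound on $L_i$ persists. It also at least halves each column that belongs to an eigenvalue $\ge2K$. After $\lceil2d\rceil$ steps these columns are $O_*(\epsilon)$.

Let $P$ be the orthogonal projector onto the range of the final $V$, and let $\Pi$ be the spectral projector of $A$ for $[2K,\infty)$. We have shown that $P\Pi=\Pi+O_*(\epsilon)$. Hence

$$PAP=A\Pi+A'+O_*(\epsilon),\qquad A'=(I-\Pi)\,P\,A(I-\Pi)\,P\,(I-\Pi).$$

The symmetric matrix $A'$ acts on $\ker\Pi$ and has norm at most $2K$. Therefore $\chi(A\Pi+A')=\chi(A)$.

The function $\chi$ is 1-Lipschitz. Expanding in the two eigenbases shows that $\|\chi(X)-\chi(X')\|_F\le\|X-X'\|_F$ for symmetric $X,X'$. Thus $\chi(PAP)=\chi(A)+O_*(\epsilon)$. With $\tilde V$ the orthonormal polar factor of $V$, the same inequality gives $\chi(PAP)=\tilde V\chi(\tilde V^TA\tilde V)\tilde V^T=W+O_*(\epsilon)$. ∎

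### 3.3. Propagation of local rounding errors

**Theorem 3.2.** *Assume (2.3) and $3\nu^2\le\rho$. Algorithm 1 solves $\mathcal A$ with $O(k\nu)$ products and*

$$O\Big(d+\frac kd\log\frac{3\rho}{\nu^2}\Big)$$

*blocking reductions.*

*Proof.* Lines 1–3 use $O(md)=O(k)$ products and $O(d)$ reductions. The rest uses $O(J\nu)$ products and $\lceil J/s\rceil$ reductions. This gives the counts.

Consider first the ideal iteration, with exact arithmetic and $W=\chi(A)$. Put $e_j=A^{-1}b-x_j$. Between corrections, the vectors $\gamma_je_j$ obey the Chebyshev recurrence in $t(A)$. A correction multiplies both current errors by $\theta(A)$. The final residual is therefore

$$\theta(A)^r\,\mathcal T_J(t(A))\,b/\gamma_J\qquad\text{for some } r\ge1.$$

Since $\gamma_J\ge\frac12\exp(2J/(3\sqrt K))\ge2/\tau$, (3.1) bounds its norm by $\tau/2$.

A string of consecutive ideal operations acts on the $\lambda$-component of the pair $(e_j,e_{j-1})$ by a $2\times2$ matrix.

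* If $\lambda\le3K$, its entries are at most $J+1$ in modulus. Indeed, the $\gamma_j$ increase, and Chebyshev polynomials of the second kind of degree at most $J$ are bounded by $J+1$ on $[-1,1]$.
* If $\lambda>3K$, the matrix vanishes when the string contains a correction. Otherwise the string has at most $s$ steps, each of $\infty$-norm at most $3\rho/\nu^2$.

Every such string thus has norm at most $B=2\epsilon^{-1/4}$.

The Chebyshev coefficients of $a$ are at most $2$ in modulus. By the same bound on polynomials of the second kind, $a(A)w$ is computed with error $O(\nu^3\epsilon)\|w\|$. With Lemma 3.1, each computed operation on an error pair $E$ therefore has local error $O_*(\epsilon)(1+\|E\|)$.

The ideal initial pair has norm at most $3$, and there are at most $2J$ operations. By induction, the computed pairs have norm at most $4B$ and differ from the ideal pairs by $O_*(\epsilon B^2)=O_*(\epsilon^{1/2})$. For large $C_0$ this changes the residual by at most $\tau/2$. ∎

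**Remark 3.3. No reductions.** Take $t(\lambda)=(\kappa+1-2\lambda)/(\kappa-1)$, and omit lines 1–3 and all corrections. This is the plain Chebyshev iteration. Since $|t|\le1$ on the whole spectrum, the same proof shows that $O(k\sqrt\rho)$ steps solve $\mathcal A$ without any reduction.

## 4. Analysis of arbitrary methods in finite precision arithmetic

### 4.1. Gaussian errors and random rotations

Let $\|A\|=\kappa$. By *Gaussian errors* we mean

$$y_j=Aq_j+\sigma\|q_j\|\xi_j,\qquad \sigma=\frac{\epsilon\kappa}{2\sqrt n}, \tag{4.1}$$

with independent $\xi_j\sim N(0,I_n)$ and all other operations exact. These errors obey (2.2) unless some $\|\xi_j\|$ exceeds $2\sqrt n$. By Chebyshev's inequality, that has probability at most $2T/(9n)$. Replacing the exceptional errors by zero gives an admissible rule. Hence, for $n\ge100T$, a method that solves $\mathcal A$ succeeds under (4.1) with probability at least $0.49$.

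Let $g_1,\dots,g_{T+1}$ be further independent standard Gaussian vectors. Let $S_r$ be the span of $b$, all the $g_i$, and the $y_j$ of the first $r$ rounds. A *span method* is a process (2.1), (4.1) with $v_j\in S_{r-1}$ in round $r$ and with output in $S_R$. Its choices for round $r$ may depend on $A$, $b$, the $g_i$, private randomness, and the $\xi_i$ of earlier rounds.

The following rotation argument is standard for exact products [6, 10].

**Lemma 4.1.** *Fix $A$ and $b$, and let $Q$ be a Haar-distributed orthogonal matrix. For every method there is a span method, with the same $T$ and $R$, whose residual norm on $(A,b)$ has the same law as that of the given method on $(QAQ^T,Qb)$ under Gaussian errors.*

*Proof.* Run the given method on the rotated problem, and pair each vector $w$ with its preimage $Q^Tw$. The preimages obey (2.1) and (4.1) for the matrix $A$. Their noise vectors are again independent standard Gaussians, independent of $Q$.

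Reveal the pairs in order: first $Qb$; then, in each round, all its $v_j$ followed by all its $y_j$; finally the output. In each pair, one member is a function of the seed, the noise and earlier pairs. The other is obtained by applying $Q$ or $Q^T$. By invariance of Haar measure, $Q$ remains conditionally uniform among the orthogonal matrices consistent with the revealed pairs.

We may therefore sample $Q$ as the process unfolds. Let $X$ be the span of the revealed preimages. When a new preimage is computed, sample its image using private randomness. When the method chooses a vector $w$, its component in $QX$ has a known preimage in $X$. The preimage of the remaining component has known length and a uniform direction in $X^\perp$. Sample that direction by projecting an unused $g_i$ onto $X^\perp$. At most $T+1$ of the $g_i$ are needed, and the preimages form a span method. ∎

### 4.2. Local rounding error behavior between two reductions

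**Theorem 4.2.** *Let $A$ be symmetric with spectrum in $[1,\kappa]$, where $\|A\|=\kappa\le1/\epsilon$, and let every eigenvalue have multiplicity at least three. Let the unit vector $b$ lie in the sum of the eigenspaces of $M$ eigenvalues $\mu_i$, each of multiplicity at least $100(T+M+1)$. Put $\Gamma=n^5/\epsilon$.*

*Suppose that a method with $T$ products and $R$ rounds, applied to $(QAQ^T,Qb)$ with Haar-distributed $Q$ and Gaussian errors, reaches residual norm at most $\tau\le1$ with probability at least $1/4$. Then there is a real polynomial $p$ of degree at most $T+1$ with*

$$p(0)=1,\qquad \|p(A)b\|\le\sqrt2\,\tau,$$

*and*

$$|p(z)|\le\Gamma^{2R+2}\quad\text{for all } z\in\mathbb C\text{ within distance }\kappa/\Gamma\text{ of the spectrum of }A. \tag{4.2}$$

*Proof.* By Lemma 4.1 we may consider a span method. Write $\Pi_\lambda$ for the projector onto the eigenspace of $\lambda$.

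*Step 1: the polynomial attached to a vector.* Almost surely, $b$, the $g_i$ and the $y_j$ with $q_j\ne0$ are linearly independent. Define a linear map $w\mapsto f_w$ from $S_R$ to polynomials by

$$f_b=1,\qquad f_{g_i}=0,\qquad f_{y_j}(z)=zf_{q_j}(z).$$

All degrees are at most $T$. Let $N_\lambda$ be the span of the $2T+1$ vectors $\Pi_\lambda g_i$ and $\Pi_\lambda\xi_j$. Induction on $j$ in (4.1) gives

$$\Pi_\lambda w-f_w(\lambda)\Pi_\lambda b\in N_\lambda\qquad(w\in S_R). \tag{4.3}$$

*Step 2: transfer coefficients within a round.* Fix an eigenvalue $\lambda$ and an index $j$ in round $r$. Substitute $y_i=(y_i-\lambda q_i)+\lambda q_i$ repeatedly in (2.1), for the indices $i$ of that round. This gives

$$q_j=\hat v_j+\sum_{i<j,\ i\text{ in round }r}P_{ji}\,(y_i-\lambda q_i),\qquad \hat v_j\in S_{r-1}. \tag{4.4}$$

Both $\hat v_j$ and the $P_{ji}$ depend on $\lambda$, and both are fixed when the round begins. Put $s_i=\sigma P_{ji}\|q_i\|$. We claim that, for each $i$,

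$$\Pr\big(|s_i|>n^3\|q_j\|\big)\le n^{-3}. \tag{4.5}$$

Let $\Pi$ project onto a fixed three-dimensional subspace of the eigenspace of $\lambda$. Then

$$\Pi q_j=\Pi\hat v_j+\sum_is_i\,\Pi\xi_i.$$

This sum need not be Gaussian, because $s_i$ depends on earlier errors. However, $s_i$ is known before $\xi_i$ is drawn. We use the argument that proves transience of Brownian motion in $\mathbb R^3$. For $w\in\mathbb R^3$, $s\ne0$ and $\zeta\sim N(0,I_3)$, Newton's theorem on spherical means gives

$$\mathbb E\frac1{\|w+s\zeta\|}=\mathbb E\frac1{\max(\|w\|,|s|\|\zeta\|)}\le\min\Big(\frac1{\|w\|},\frac1{|s|}\Big).$$

Condition on the history before $\xi_i$, and assume $s_i\neq0$. Apply the second bound to term $i$ and the first to every later term. This yields $\mathbb E\big[|s_i|/\|\Pi q_j\|\big]\le1$, and Markov's inequality proves (4.5).

*Step 3: a good event.* Choose $\mu$ among the $\mu_i$ with $\|\Pi_\mu b\|^2\ge1/n$. Consider the following properties.

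1. $\|\xi_j\|\le2\sqrt n$ for all $j$.
2. $\operatorname{dist}(\Pi_{\mu_i}b,N_{\mu_i})^2\ge\frac12\|\Pi_{\mu_i}b\|^2$ for all $i$.
3. Each $\Pi_\mu\xi_j$ has distance at least $1$ from the span of $\Pi_\mu b$ and the other $2T$ generators of $N_\mu$.
4. $\sigma|P_{ji}|\|q_i\|\le n^3\|q_j\|$ for all eigenvalues $\lambda$ and all $i<j$ in a common round.

Property 1 fails with probability at most $0.003$.

For property 2, consider an eigenspace of dimension $N\ge100(T+M+1)$. The squared length of the projection of a fixed unit vector onto $N_{\mu_i}$ is a beta variable with mean at most $1/50$ and variance at most $1/(25N)$. It exceeds $1/2$ with probability at most $1/N$. The total failure probability is at most $0.01$.

In property 3, each squared distance is a $\chi^2$ variable with at least $98T+2$ degrees of freedom. Its reciprocal has mean at most $1/(98T)$, so the total failure probability is at most $1/98$.

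By (4.5), property 4 fails with probability at most $T^2/n^2\le10^{-4}$.

We can therefore fix an outcome with all four properties and $\|b-Ax\|\le\tau$.

*Step 4: growth per round.* Fix an eigenvalue $\lambda$ and $z\in\mathbb C$ with $|z-\lambda|\le\kappa/\Gamma$. We prove

$$\begin{aligned}
(\mathrm a_r)\quad&|f_{q_j}(z)|\le\Gamma^{2r}\|q_j\|&&\text{for all } j\text{ in the first } r\text{ rounds},\\
(\mathrm b_r)\quad&|f_w(z)|\le\Gamma^{2r+1}\|w\|&&\text{for all } w\in S_r.
\end{aligned}$$

Statement $(\mathrm a_0)$ is empty.

Assume $(\mathrm a_r)$. Each $q_j$ is a combination of $b$, the $g_i$ and earlier results. Hence any $w\in S_r$ can be written as

$$w=\beta_0b+\sum_i\alpha_ig_i+\sum_j\beta_j(y_j-\mu q_j),$$

with $j$ ranging over the first $r$ rounds. Since $\Pi_\mu(y_j-\mu q_j)=\sigma\|q_j\|\Pi_\mu\xi_j$, properties 2 and 3 give

$$|\beta_0|\le\sqrt{2n}\,\|w\|,\qquad \sigma|\beta_j|\|q_j\|\le\|w\|.$$

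As $|z-\mu|\le2\kappa$, we obtain

$$|f_w(z)|\le\big(\sqrt{2n}+2\kappa T\sigma^{-1}\Gamma^{2r}\big)\|w\|\le\Gamma^{2r+1}\|w\|.$$

This is $(\mathrm b_r)$.

Now let $j$ belong to round $r+1$. Property 4 gives

$$\sum_i|P_{ji}|\|q_i\|\le\frac{Tn^3}{\sigma}\|q_j\|\le\frac{\Gamma}{100\kappa}\|q_j\|.$$

Property 1 gives $\|y_i-\lambda q_i\|\le2\kappa\|q_i\|$. Hence (4.4) implies $\|\hat v_j\|\le\frac12\Gamma\|q_j\|$. Applying the map $f$ to (4.4) yields

$$f_{q_j}(z)=f_{\hat v_j}(z)+(z-\lambda)\sum_iP_{ji}f_{q_i}(z).$$

By $(\mathrm b_r)$ and induction on $j$ within the round,

$$|f_{q_j}(z)|\le\big(\tfrac12+\tfrac1{100}\big)\Gamma^{2r+2}\|q_j\|.$$

This proves $(\mathrm a_{r+1})$.

*Step 5: conclusion.* Set $p(z)=1-zf_x(z)$. By (4.3) and property 2, $\|p(A)b\|^2\le2\|b-Ax\|^2\le2\tau^2$. Moreover, $\|x\|\le\|Ax\|\le2$. So $(\mathrm b_R)$ gives $|p(z)|\le1+4\kappa\Gamma^{2R+1}\le\Gamma^{2R+2}$. ∎

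### 4.3. Bounding the polynomial away from the spectrum

A polynomial of degree $N$ that is bounded by one on $[0,1]$ grows at most like $\exp(O(N\sqrt{|z|}))$. We show that a few tiny discs can replace the interval. Spreading eigenvalues evenly over logarithmic scales is the idea of [18]. The potential constructed below yields the full exponent $1/2$, which the matching bounds require.

**Lemma 4.3.** *Let $\Lambda\ge8$ and $\Gamma\ge\Lambda^2$. There is a set of at most $\frac12\log\Gamma\,\log^2\Lambda+2$ points in $(0,1]$, including $1$, with the following property. If a polynomial $P$ of degree at most $N$ satisfies $|P|\le1$ on the closed discs of radius $1/\Gamma$ around these points and around $0$, then*

$$\log|P(z)|\le14N\Big(\sqrt{|z|}+\frac{\log\Gamma}{\Lambda}\Big)\qquad(z\in\mathbb C).$$

*Proof.* Put

$$B=\log\Gamma,\quad L=2\log\Lambda,\quad \alpha=\frac12-\frac1L,\quad h=\frac8{LB},\quad J=\lceil L/h\rceil.$$

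Then $B\ge L\ge4$, $\frac14\le\alpha<\frac12$ and $h\le\frac12$. For $j\ge0$, let $t_j=e^{-jh}$ and $w_j=t_j^\alpha-t_{j+1}^\alpha$, so that $\sum_jw_j=1$. The required points are $t_0,\dots,t_J$. Define

$$u(z)=\sum_{j\le J}w_j\log|1-z/t_j|+\sum_{j>J}w_j\log(|z|/t_j).$$

This function is harmonic away from $0,t_0,\dots,t_J$, and $u(z)=\log|z|+O(1)$ at infinity.

For $i\le J$, let $u_i$ be $u$ with its $i$-th term omitted. Then $u_i(t_i)\ge w_iS$, where

$$S=\sum_{j\in\mathbb Z\setminus\{0\}}e^{-\alpha jh}\log|1-e^{jh}|.$$

Indeed, passing to $S$ decreases the terms beyond $J$ and adds only negative terms. Pairing $j$ with $-j$ and expanding the logarithms gives

$$S=\frac{h}{4\sinh^2(\alpha h/2)}-\sum_{r\ge1}\frac1r\Big(\frac1{e^{(r-\alpha)h}-1}+\frac1{e^{(r+\alpha)h}-1}\Big).$$

We use $\sinh^{-2}y\ge y^{-2}-\frac13$, $e^y-1\ge y$ and $\sum_{r\ge1}2/(r^2-\frac14)=4$. They yield

$$S\ge\frac{\alpha^{-2}-4}{h}-\frac h{12}\ge\frac{16}{Lh}-1\ge B.$$

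On the circle $|z-t_i|=t_i/\Gamma$, the omitted term equals $-w_iB$. Every other singularity is at distance at least $ht_i/2$ from $t_i$. The ratio of the radius to this distance is at most

$$\frac{2}{h\Gamma}=\frac{LB}{4\Gamma}\le\min\Big(\frac14,\frac B{4\Lambda}\Big).$$

Thus $u_i(z)\ge u_i(t_i)-B/(2\Lambda)$ on this circle, and so $u(z)\ge-B/(2\Lambda)$ there.

On the circle $|z|=t_J/\Gamma$, the logarithms with $j>J$ are at least $-B$. Their total weight is at most $e^{-\alpha L}=e/\Lambda$. The other logarithms are at least $-2/\Gamma$. Hence $u\ge-3B/\Lambda$ on all these circles.

Outside the corresponding discs, $\log|P|-N(u+3B/\Lambda)$ is subharmonic and bounded above near infinity. It is nonpositive on the boundary, and hence throughout by the maximum principle. Inside the discs the assertion is immediate. Finally,

$$u(z)\le\sum_{j\ge0}w_j\log(1+|z|/t_j)\le\int_0^\infty\alpha t^{\alpha-1}\log(1+|z|/t)\,dt=\frac{\pi|z|^\alpha}{\sin\pi\alpha}\le5|z|^\alpha.$$

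Considering $|z|\ge e^{-L}$ and $|z|<e^{-L}$ separately gives $|z|^\alpha\le e(\sqrt{|z|}+1/\Lambda)$. The stated bound follows. ∎

### 4.4. A hard linear system

**Theorem 4.4.** *Let $4\le K\le\kappa\le1/\epsilon$, $\epsilon\le\tau\le1/16$ and $k\ge72$. Suppose that*

$$8\le\Lambda\le T+8,\qquad m\ge12d\log^2\Lambda,\qquad 100k(T+k)+m\le n\le1/\epsilon.$$

*If a method with $T$ products and $R$ rounds solves $\mathcal A$, then $T\ge k/9$. Moreover, for an absolute constant $C_1$,*

$$k\log\eta\le C_1\Big(Rd+\frac{Td}{\Lambda}+T\sqrt{\eta/\rho}\Big)\qquad\text{for every }\eta\ge2. \tag{4.6}$$

*Proof.* Let $D=\lfloor k/8\rfloor\ge k/9$. Let $\mu_0=1,\dots,\mu_D=K$ be the extreme points of the Chebyshev polynomial of degree $D$ on $[1,K]$, and let $\ell_i$ be their Lagrange polynomials. The signs of the $\ell_i(0)$ alternate, so

$$\Sigma:=\sum_i|\ell_i(0)|=\mathcal T_D\Big(\frac{K+1}{K-1}\Big)\le e^{4D/\sqrt K}\le\tau^{-1/2}\le\frac1{4\tau}.$$

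Put $\Gamma=n^5/\epsilon$. Then $\Gamma\ge\Lambda^2$ and $\log\Gamma\le6d$. For each point $t_j$ of Lemma 4.3, give $A$ three eigenvalues equal to $1+(\kappa-1)t_j$. This uses at most $9d\log^2\Lambda+6\le m$ dimensions. Distribute the remaining dimensions among the $\mu_i$, giving each at least $100(T+D+2)$. Then $A\in\mathcal A$ and $\|A\|=\kappa$.

Choose $b$ with $\|\Pi_{\mu_i}b\|^2=|\ell_i(0)|/\Sigma$. These are the classical worst-case weights; compare [14]. Lagrange interpolation and the Cauchy–Schwarz inequality give

$$|q(0)|\le\frac{\|q(A)b\|}{4\tau}\qquad\text{whenever }\deg q\le D. \tag{4.7}$$

The class $\mathcal A$ is invariant under rotations, so Theorem 4.2 provides a polynomial $p$. Let $q$ be its Taylor polynomial of degree $D$ at the point $1$. If $|p-q|\le\tau$ on $[0,K]$, then (4.7) would give

$$\frac{15}{16}\le|q(0)|\le\frac{\sqrt2+1}{4},$$

which is false. In particular $\deg p>D$, so $T\ge D\ge k/9$.

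Let $M_\eta$ be the maximum of $|p(z)|$ for $|z-1|\le\eta K$. Cauchy's estimates give $|p-q|\le M_\eta\eta^{-D}$ on $[0,K]$. Therefore

$$\log M_\eta\ge D\log\eta-\log(1/\tau)\ge\tfrac19k\log\eta-d.$$

On the other hand, (4.2) allows us to apply Lemma 4.3 to $P(z)=\Gamma^{-2R-2}p(1+(\kappa-1)z)$. Since $\eta K/(\kappa-1)\le2\eta/\rho$, this gives

$$\log M_\eta\le6d(2R+2)+14(T+1)\Big(\sqrt{2\eta/\rho}+\frac{6d}{\Lambda}\Big).$$

The two bounds, together with $R,T\ge1$, imply (4.6). ∎

## 5. The trade-off between performance and precision

### 5.1. Hiding communication

**Theorem 5.1.** *Assume (2.3), $l\ge1$ and $m\ge12d\log^2(l+8)$. The least time in which a method with latency $l$ solves $\mathcal A$ is $\Theta(k\Phi)$, where*

$$\Phi=1+\frac ld\log\Big(1+\frac{d\sqrt\rho}{l}\Big).$$

*Proof.* Put $\omega=l/d$ and $y=\sqrt\rho/\omega$, so that $\Phi=1+\omega\log(1+y)$. Then

$$1+\tfrac12\min(\omega,\sqrt\rho)\le\Phi\le2\sqrt\rho. \tag{5.1}$$

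The hypotheses also give $k\ge md\ge d^2$ and $d\ge C_0$.

*Upper bound.* Let $\nu=\lceil\omega\rceil$. If $3\nu^2>\rho$, then (5.1) gives $\Phi\ge\sqrt\rho/4$, and Remark 3.3 applies.

Otherwise run Algorithm 1, waiting $l$ steps at each reduction. By Theorem 3.2 and $d\le k/d$, the time is

$$O\big(k\nu+k\omega\log(3\rho/\nu^2)\big).$$

Here $y\ge\sqrt3$, so $\log(1+y)\ge1$ and $\nu\le\Phi$. Also $\log(3\rho/\nu^2)\le\log(3y^2)\le4\log(1+y)$. The time is therefore $O(k\Phi)$.

*Lower bound.* By (5.1) we may assume $T\le2k\sqrt\rho$. Theorem 4.4 then applies with $\Lambda=\min(l,T)+8$. Both $R$ and $T/\Lambda$ are at most $T/l+1$. Taking $\eta=(2+y)^2$ in (4.6) gives

$$2k\log(2+y)\le2C_1d+C_1\frac T\omega\Big(3+\frac2y\Big).$$

For large $C_0$ we have $2C_1d\le k\log2$. Hence

$$T\ge\frac{k\omega}{3C_1}\cdot\frac{y\log(2+y)}{1+y}\ge\frac{k\omega\log(1+y)}{9C_1}.$$

Together with $T\ge k/9$, this gives $T=\Omega(k\Phi)$. ∎

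Table 1 separates the three regimes. For comparison, exact p($l$)-GMRES [12] needs time $O(k+l)$ on this class. So does exact p($l$)-CG if the error is measured in the $A$-norm.

| Latency | Order of the optimal time | Attained by |
|---|---|---|
| $l\le d/\log\rho$ | $k$ | Algorithm 1 with $\nu=1$ |
| $d/\log\rho\le l\le d\sqrt\rho$ | $(kl/d)\log(1+d\sqrt\rho/l)$ | Algorithm 1 with $\nu=\lceil l/d\rceil$, or Remark 3.3 |
| $l\ge d\sqrt\rho$ | $\sqrt\kappa\log(1/\tau)$ | Chebyshev iteration |

*Table 1. Optimal time under the hypotheses of Theorem 5.1, for $\rho\ge3$.*

### 5.2. Avoiding communication

**Theorem 5.2.** *Assume (2.3), $C_0k\le T\le k\sqrt\rho/C_0$ and $m\ge12d\log^2(T+8)$. The least number of rounds in which a method with $T$ products solves $\mathcal A$ is*

$$\Theta\Big(\frac kd\log\frac{k\sqrt\rho}{T}\Big).$$

*Proof.* For the upper bound, apply Theorem 3.2 with $\nu=\lfloor T/(Ck)\rfloor$, where $C\ge1$ is the constant in its product count. For large $C_0$ we have $\nu\ge1$ and $3\nu^2\le\rho$. The additive term $d$ is absorbed because $d\le k/d$.

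For the lower bound, take $\Lambda=T+8$ and $\eta=(k\sqrt\rho/T)^2$ in (4.6). This gives

$$2k\log\frac{k\sqrt\rho}{T}\le C_1(2Rd+k).$$

Since $k\sqrt\rho/T\ge C_0$, and we may assume $\log C_0\ge C_1$, it follows that

$$R\ge\frac{k}{2C_1d}\log\frac{k\sqrt\rho}{T}. \tag{5.2}$$

∎

**Remark 5.3. Logarithmic precision.** Let $\kappa\to\infty$, with $K=\sqrt\kappa$, $\tau=1/16$, $n=\lceil\kappa\rceil$ and $\epsilon=\kappa^{-3C_0}$. Let $m$ be a sufficiently large multiple of $\log^3\kappa$. For every $1\le l\le\kappa^{1/8}$, exact pipelining takes time $O(\kappa^{1/4})$. By Theorem 5.1, the optimum in finite precision is $\Theta(l\kappa^{1/4})$. Up to a constant, this is the cost of waiting for one full reduction in each of the $\Theta(\kappa^{1/4})$ iterations.

### 5.3. Consequences for the Arnoldi process

A stable Arnoldi decomposition yields a solver, so the lower bound also limits the construction of Krylov bases. It applies even if the basis is only required to be well conditioned.

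**Theorem 5.4.** *Let $\epsilon\le\delta$ and $T\ge2$, and suppose that*

$$C_0d\log^2T\le N\le T\le\delta^{-1/8},\qquad C_0T^2\le n\le1/\epsilon.$$

*Consider a method with $T$ products and $R$ rounds. Suppose that, for every symmetric positive definite $n\times n$ matrix $A$, unit vector $b$ and admissible error rule, it returns with probability at least $1/2$ a basis $V_{N+1}$ with first column $b$ and an upper Hessenberg matrix $H_{N+1,N}$ such that*

$$\sigma_{\min}(V_{N+1})\ge\tfrac12,\qquad \|AV_N-V_{N+1}H_{N+1,N}\|\le\delta\|A\|.$$

*Here $V_N$ consists of the first $N$ columns. Then*

$$R=\Omega\Big(N\,\frac{\log(1/\delta)}{\log(1/\epsilon)}\Big).$$

*In particular, $R=\Omega(N)$ if $\delta\le\sqrt\epsilon$.*

*Proof.* The hypotheses imply $N\ge C_0$. Consider the class $\mathcal A$ with

$$\tau=\tfrac1{16},\qquad K=(N/12)^2,\qquad \kappa=\delta^{-1/2},\qquad m=\lfloor N/2\rfloor.$$

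We turn the output into a solution without further products.

After a QR factorization of $V_{N+1}$, we may assume that $V=V_{N+1}$ is orthonormal with first column $b$. The transformed $H$ is still Hessenberg, and $\|AV_N-VH\|\le\gamma:=2\delta\kappa\le2T^{-4}$.

The matrix $S=V^TAV$ is symmetric, so its entries outside the tridiagonal part $S_0$ have modulus at most $\gamma$. Put $F=(I-VV^T)AV_N$ and

$$E=V(S_0-S)V^T-FV_N^T-V_NF^T.$$

Then $E$ is symmetric and $\|E\|\le(N+3)\gamma\le10^{-3}$. Moreover, $(A+E)V_N$ consists of the first $N$ columns of $VS_0$. The range of $V_N$ therefore contains the Krylov subspace $\mathcal K_N(A+E,b)$.

All eigenvalues of $A+E$ are at least $1/2$, and at most $m$ of them exceed $2K$. Take the Chebyshev residual polynomial of degree $N-m$ for $[1/2,2K]$, and multiply it by $1-z/\lambda$ for each such outlier $\lambda$. The product has modulus at most $2e^{-6}<0.005$ on the spectrum of $A+E$. Hence some $c$ with $\|c\|\le3$ satisfies $\|b-AV_Nc\|\le0.008$.

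For $\|c\|\le3$, this residual norm differs from $\|e_1-Hc\|$ by at most $3\gamma\le0.003$. Minimizing $\|e_1-Hc\|$ over that ball thus gives a residual below $1/16$. So the method solves $\mathcal A$.

The hypotheses of Theorem 4.4 hold with $\Lambda=T+8$. We have $k=\Theta(N)$ and $k\sqrt\rho/T\ge\delta^{-1/8}\ge C_0$. The derivation of (5.2) therefore applies and proves the claim. ∎

## 6. Conclusions

The tension between pipeline length and stability reported in [9] has a part that no choice of recurrences or basis can remove. On systems with outlying eigenvalues, under the hypotheses of Theorem 5.1 and for large $\kappa/K$, the convergence rate of exact arithmetic can be retained up to a constant factor precisely when

$$l=O\Big(\frac{\log(1/\epsilon)}{\log(\kappa/K)}\Big).$$

Beyond this depth, the optimal time follows an explicit curve that ends at the cost of the Chebyshev iteration. The method that attains the curve uses only blocking reductions. On this class, overlapping communication with computation can therefore improve on it by at most a constant factor.

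These are worst-case statements in the normwise error model. They do not exclude useful deep pipelines for other spectra, and the constants are too large to predict a pipeline length in double precision. It remains open to find the trade-off for fewer than about $d\log^2(l+8)$ outliers, and to determine the sharp constant in the maximal depth.
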